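# Pre-Fun: Exact Federated Unlearning Without Retraining, and the Optimal Error of $J$ Stored Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact-Fun answers a deletion request by testing a stored run of quantized federated learning, and it recalls every client for retraining when the test fails. We ask whether this retraining can be done before the request is known. The server stores $J$ models and must answer any deletion of at most $m$ out of $n$ samples with one of them, with exactly the distribution of retraining. For Lipschitz, strongly convex losses in dimension $d$ and every fixed $J$, we determine the optimal mean squared error within a logarithmic factor, and within constants in two wide regimes. Write $x=m/n$. One model has constant error. Two models achieve $O(dx^2\log(1/x))$, which is optimal in low dimension. In high dimension the optimal error is $\Theta(x^{1-2^{1-J}})$. Our scheme never contacts the remaining clients.**

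***Index Terms*—federated learning, exact unlearning, quantization, minimax rates**

## I. Introduction

A federated model is trained while many clients are online, but deletion requests may arrive after most of them have left. The Exact-Fun algorithm of Xiong, Li, Li and Cai [23] addresses this difficulty by quantizing the global model in every round. The requesting client evaluates its deleted gradients along the stored trajectory. If no quantized iterate changes, the stored model is the retrained model. Otherwise all clients must return and retrain.

A coarser grid lowers the retraining probability at the expense of accuracy. The server has another resource, however: it can train additional models while the clients are present. It cannot afford one for each of the $\binom nm$ possible requests. *How many models must be trained in advance so that retraining is never needed, and how accurate can they be?*

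Table I gives the answer, with $x=m/n$ and $\ell=\ln(16/x)$.

TABLE I: Optimal error with a fixed number $J\ge2$ of stored models

| Dimension | Lower bound | Upper bound divided by lower bound |
|---|---|---|
| $\ell\le d\le x^{-0.99}$ | $dx^2\ell$ | $O(1)$ |
| other $d\le 1/x$ | $dx^2$ | $O(\ell)$ |
| $1/x\le d\le1/x^2$ | $x(dx)^{2^{1-J}}$ | $O(\ell^{\,2^{1-J}})$ |
| $d\ge1/x^2$ | $x^{1-2^{1-J}}$ | $O(1)$ |

Our contributions are as follows.

- We determine the value of each additional model. In low dimension, any fixed number of models is only a constant factor better than two. In high dimension, two, three and four models give errors $x^{1/2}$, $x^{3/4}$ and $x^{7/8}$.
- We design a scheme, Pre-Fun, that attains the upper bounds with retraining probability zero and one message from the requester.
- Our lower bounds allow arbitrary learning algorithms, meta-data and selection rules. We also bound methods that post-process stored gradients.
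- We show that a bit-for-bit test, such as that of Exact-Fun, cannot attain the two-model rate.

Sections II and III cover related works and preliminaries. Section IV states the main theorem and constructs the scheme. Section V proves the lower bounds, and Section VI concludes.

## II. Related Works

Exact unlearning by quantization goes back to Ginart *et al.* [7], and by sharding to [3], [7]. Ullah *et al.* [20] make noisy training stable in total variation and unlearn by rejection sampling, where a rejection triggers retraining. For smooth convex losses, Ullah and Arora [19] obtain excess population risk $\tilde O(n^{-1/2}+\sqrt d/(n\rho))$ at an expected cost of $\tilde O(\rho)$ retrainings per deletion. Tao *et al.* [17] obtain a federated guarantee by subsampling, with retraining probability $\rho$. These error bounds diverge as $\rho\to0$, whereas ours hold at $\rho=0$. These works also make the internal state exact. Like Definition 1 of [23], our definition concerns the released model.

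The closest uses of redundancy are by Chowdhury *et al.* [5], who train on several orderings of data slices, and Tavory *et al.* [18], who keep several independently subsampled instances. Both make retraining rarer without eliminating it. Retraining can be avoided for special losses with additive sufficient statistics [14]. Radić *et al.* [15] bound the memory that a given learner needs in order to unlearn without the retained data. We know of no earlier result that determines the optimal error as a function of the number of stored models.

Approximate unlearning can be obtained from a single differentially private model [9], [16]. For $m$ deletions and strongly convex losses, the private rate [2] is $dx^2$ up to logarithms. We show that a second model gives exactness at this rate.

Several of our tools are borrowed. The two-model rule is an instance of the acceptance-complement method of Kronmal and Peterson [11]; our task is to find one pair of samples that serves all requests. Theorem 4 is a discrete relative of the volume arguments in [8], [21]. Theorem 5 builds on fingerprinting [4], [6] and on the fact that an accurate model traces many samples [1]. The exponent $2^{1-J}$ arises from a recursion similar to the one in batched bandits [13].

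## III. Preliminary

The clients jointly hold an indexed dataset $\mathcal D=(z_1,\dots,z_n)$. For a dataset $\mathcal D'$, let $L_{\mathcal D'}$ be the average of the losses $f(\cdot,z)$ over $z\in\mathcal D'$. Let $w^*(\mathcal D')$ be its minimizer over a closed convex set $\mathcal W\subseteq\mathbf R^d$. We make two assumptions.

1) (Bounded Gradient) $\|\nabla f(w,z)\|\le G$ on $\mathcal W$.
2) (Strong Convexity) Each $f(\cdot,z)$ is $\tau$-strongly convex on $\mathcal W$.

They imply that $\mathcal W$ has diameter at most $2G/\tau$. The *error* of a random model $w$ on $\mathcal D'$ is
$$(\tau/G)^2\,\mathbb E\|w-w^*(\mathcal D')\|^2 .$$
In particular, a fixed initial point $\hat w^1\in\mathcal W$ has error at most $4$.

As in [23], $q(\alpha,\cdot)$ rounds to the nearest point of $\alpha\mathbf Z^d$. The numbers $n$ and $1\le m\le n/2$ are public hyperparameters and are kept fixed in retraining. The letters $c,C$ denote positive absolute constants.

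## IV. Exact Federated Unlearning Without Retraining

### A. Problem Formulation

**Definition 1.** ($J$-Model Scheme) *A scheme consists of a learning algorithm $\mathscr A$, a preparation procedure and a selection rule, all randomized. Given $\mathcal D$, preparation produces models $a_1,\dots,a_J$ and meta-data. Given a request $\mathcal U\subset\mathcal D$, the rule selects one of the models. For every $\mathcal D$ and every $\mathcal U$ with $0\le|\mathcal U|\le m$, the selected model must have the law of $\mathscr A(\mathcal D\setminus\mathcal U)$.*

The model deployed at first is the answer to the empty request. The error of a scheme is the supremum over $\mathcal D,\mathcal U$ of the error of $\mathscr A(\mathcal D\setminus\mathcal U)$ on $\mathcal D\setminus\mathcal U$. Let $E_J$ be the infimum of this error over schemes, in the worst case over $(\mathcal W,f)$. Define
$$\Psi_J(v)=\min\{v,\;x\,(v/x)^{2^{1-J}}\}.$$

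**Theorem 1.** *We have $1/4\le E_1\le4$. For every $J\ge2$ there is $c_J>0$ such that, whenever $\min\{m,d,1/x\}\ge1/c_J$,*
$$c_J\,\Psi_J(\min\{1,dx^2\})\le E_J\le C\,\Psi_J(\min\{1,dx^2\ell\}).$$
*If moreover $\ell\le d\le x^{-0.99}$, then $E_J\ge c_J\,dx^2\ell$.*

The proof is completed in Section V-B.

### B. Dithered Quantization of Federated Learning

Given gradient estimates $g_t$, the server iterates, for $t=1,\dots,T$,
$$\hat w^{t+1}=\Pi_{\mathcal W}\big(q(\alpha,\hat w^t-\eta_tg_t+u_t)\big),\qquad \eta_t=\frac2{\tau(t+1)}. \tag{1}$$
Here $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$, the $u_t$ are independent and uniform on $[-\alpha/2,\alpha/2]^d$, and $\alpha\sqrt d\le\eta_TG$. The following estimate is standard (compare [12]).

**Lemma 1.** *Suppose that $\mathbb E[g_t\mid\text{past}]=\beta\nabla L_{\mathcal D'}(\hat w^t)$ with $\beta\in[1/2,1]$, and that $\mathbb E\|g_t\|^2\le VG^2$ with $V\ge1$. Then $\hat w^{T+1}$ has error at most $8V/(T+1)$.*

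*Proof.* The case $T=0$ is immediate. Dithered rounding is unbiased, with variance at most $d\alpha^2/4\le\eta_t^2G^2$. Strong convexity gives $\langle\nabla L_{\mathcal D'}(w),w-w^*\rangle\ge\tau\|w-w^*\|^2$. Hence $\delta_t=\mathbb E\|\hat w^t-w^*\|^2$ satisfies
$$\delta_{t+1}\le(1-\tau\eta_t)\delta_t+2\eta_t^2VG^2 .$$
Thus $t(t+1)\delta_{t+1}\le(t-1)t\,\delta_t+8VG^2/\tau^2$. Summing over $t$ proves the lemma. □

We use two kinds of run. A *sampled run* of length $s$ takes $T=s$ and computes each $g_t$ on an independent uniform sample of $\mathcal D'$. Its error is at most $8/(s+1)$.

A *Gaussian run* is Algorithm 1 with all $b_z=0$. For a parameter $0<\theta\le2\ell$, it uses
$$\gamma=\frac{\theta}{m\sqrt{2\ell}},\qquad T=\Big\lceil\frac{(n\gamma)^2}{d}\Big\rceil,\qquad\sigma=\frac{G\sqrt T}{\gamma}.$$

**Algorithm 1** Dithered Quantized Federated Learning

```
Input: dataset D', offsets b_z (zero by default)
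1: for t = 1 to T do
2:     aggregate S_t = Σ_{z in D'} (1 − b_z) ∇f(ŵ^t, z) over the clients
3:     y_t = S_t/σ + N(0, I_d)
4:     compute ŵ^{t+1} by Eq. (1) with g_t = σ y_t / n
5: end for
6: return the transcript y = (y_t, u_t)_{t ≤ T} and the model ŵ^{T+1}
```

Lemma 1 applies with $\beta=|\mathcal D'|/n$ and $V=1+dT/(n\gamma)^2$. Thus a Gaussian run has error at most
$$16d/(n\gamma)^2=32\,dx^2\ell/\theta^2. \tag{2}$$

Let $P_{\mathcal D'}$ be the law of its transcript. A transcript determines all the iterates, so it determines the following vectors in $\mathbf R^{Td}$:
$$\phi_z=\sigma^{-1}\big(\nabla f(\hat w^t,z)\big)_{t\le T},\qquad \xi=(y_t)_{t\le T}-\sum_{z\in\mathcal D}\phi_z .$$
We have $\|\phi_z\|\le\gamma$. Multiplying the conditional Gaussian densities of the $T$ rounds shows that a run on $\mathcal D$ with offsets $b$ has density
$$\exp\big(-\langle\xi,\phi_b\rangle-\|\phi_b\|^2/2\big),\qquad\phi_b=\sum_zb_z\phi_z, \tag{3}$$
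with respect to $P_{\mathcal D}$. When $b$ is the indicator of $\mathcal U$, write $\phi_{\mathcal U}$ for $\phi_b$. In that case (3) equals $r_{\mathcal U}:=dP_{\mathcal D\setminus\mathcal U}/dP_{\mathcal D}$.

A *tilted run* is, with probability $1/2$, a Gaussian run on $\mathcal D$. Otherwise it picks one uniform sample $z$ and a uniform sign, and sets $b_z=\pm\lambda$, where $\lambda=2\ell m/\theta$. By (3), its density with respect to $P_{\mathcal D}$ is
$$R=\frac12+\frac1{2n}\sum_{z\in\mathcal D}\cosh\big(\lambda\langle\xi,\phi_z\rangle\big)\,e^{-\lambda^2\|\phi_z\|^2/2}.$$
The server obtains $R$ at training time by broadcasting $\xi$ and collecting one number per client. This single statistic controls all requests.

**Lemma 2.** *We have $P_{\mathcal D}(R>4)\le1/7$. For every $|\mathcal U|\le m$,*
$$e^{-\theta-\theta^2/(4\ell)}\le r_{\mathcal U}\le e^\theta\ \text{ if }R\le4,\qquad r_{\mathcal U}\le e^\theta R/4\ \text{ if }R>4 .$$

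*Proof.* The first claim is Markov's inequality for $R-1/2$, which is nonnegative and has mean $1/2$.

Put $X_z=|\langle\xi,\phi_z\rangle|$. Since $\lambda^2\gamma^2/2=\ell$, we have $\sum_ze^{\lambda X_z}\le4ne^\ell R$. Enlarge $\mathcal U$ to a set of size $m$ and apply Jensen's inequality to obtain
$$\exp\Big(\frac\lambda m\sum_{z\in\mathcal U}X_z\Big)\le\frac1m\sum_{z\in\mathcal D}e^{\lambda X_z}\le e^{2\ell}\,\frac R4 .$$
Therefore $|\langle\xi,\phi_{\mathcal U}\rangle|\le\theta+\frac\theta{2\ell}\ln(R/4)$. Also $\|\phi_{\mathcal U}\|^2/2\le m^2\gamma^2/2=\theta^2/(4\ell)$. Substituting in (3) and using $\theta\le2\ell$ gives both bounds. □

### C. Unlearning with Two Models

Set $\theta=1/10$ and
$$h_{\mathcal U}=\frac{r_{\mathcal U}-0.9\cdot\mathbf 1\{R\le4\}}{R}.$$
By Lemma 2, $0.9\le r_{\mathcal U}\le1.11$ when $R\le4$, and $r_{\mathcal U}/R\le0.28$ otherwise. Since $R\ge1/2$,
$$0\le h_{\mathcal U}\le1/2. \tag{4}$$

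**Algorithm 2** Pre-Fun with Two Models

```
Prepare(D):
1: y ← tilted run; save its iterates, ξ(y) and R(y)
2: repeat y' ← Gaussian run on D until R(y') ≤ 4; save its final model
Unlearn(U):
3: the requester uploads φ_U(y)
4: with probability h_U(y), return the model of y
5: otherwise return the model of y'
```

As in Exact-Fun, the requester supplies its deleted gradients along one stored trajectory. Line 5 takes the place of retraining.

**Theorem 2.** *Algorithm 2 is a 2-model scheme whose learning algorithm is the Gaussian run. Its error is at most $3200\,dx^2\ell$, and preparation takes at most $13/6$ runs in expectation.*

*Proof.* Let $B$ be the measure $0.9\cdot\mathbf 1\{R\le4\}P_{\mathcal D}$. The transcripts accepted in Line 4 have the sub-probability law
$$h_{\mathcal U}R\,P_{\mathcal D}=P_{\mathcal D\setminus\mathcal U}-B .$$
So Line 5 is reached with probability equal to the total mass of $B$. The transcript $y'$ is independent of this event, and its law is $B$ normalized. Line 5 therefore contributes exactly $B$, and the selected transcript has law $P_{\mathcal D\setminus\mathcal U}$. The other claims follow from (2) and Lemma 2. □

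Exactness used only $\|\phi_z\|\le\gamma$. It therefore holds for any model trained with clipped gradients, including a neural network.

### D. Unlearning with $J$ Models

In high dimension Gaussian runs are inaccurate. We put a cascade of shorter and shorter sampled runs in front of them.

**Theorem 3.** *For all $J\ge2$, $E_J\le C\,\Psi_J(\min\{1,dx^2\ell\})$. If $144\ell^2\le J\le1/x$, then also*
$$E_J\le C\min\{dx^2\ell/\ln^2J,\;x/\ln J\}.$$

*Proof.* A sampled run of length $s$ on $\mathcal D$ is tested as follows. Reject it if it used a sample of $\mathcal U$. Otherwise accept it with probability $\big((n-m)/(n-|\mathcal U|)\big)^s$. The overall acceptance probability is $(1-x)^s$ for every request. Conditionally on acceptance, the run is a sampled run on $\mathcal D\setminus\mathcal U$.

Let $v=\min\{1,dx^2\ell\}$. If $v\le x$, use Theorem 2. Otherwise set
$$K=(v/x)^{2^{1-J}},\qquad p_j=\tfrac12K^{-2^{j-1}},\qquad s_j=\lfloor p_j/x\rfloor .$$
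For $j<J$, slot $j$ holds an independent sampled run of length $s_j$. It is rejected with probability at most $p_j$, and its error conditional on acceptance is at most $8x/p_j$. We return the first accepted slot, or slot $J$ if there is none. There are two cases for the end of the cascade.

(i) If $v=1$, slot $J$ holds the initial point $\hat w^1$.

(ii) If $v<1$, slot $J$ holds the model of $y'$ from Algorithm 2. With probability $p=p_{J-1}$, we put a tilted run $y$ in slot $J-1$ in place of its sampled run. Let
$$p'=1-(1-p)(1-x)^{s_{J-1}}\le2p.$$
When the tilted run is present, we accept it with probability $(p'/p)h_{\mathcal U}(y)$, which is at most $1$ by (4). Condition on reaching slot $J-1$. A sampled run is accepted there with probability $1-p'$. As in Theorem 2, the tilted run contributes $p'(P_{\mathcal D\setminus\mathcal U}-B)$, and slot $J$ contributes the remaining $p'B$.

In both cases the output is a mixture of runs on $\mathcal D\setminus\mathcal U$ whose weights depend on neither $\mathcal D$ nor $\mathcal U$. This mixture defines $\mathscr A$, so the scheme is exact.

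The $j$-th sampled run has weight at most $\prod_{i<j}p_i=2^{2-j}Kp_j$. Together the sampled runs contribute error at most $32Kx$. The last component has weight at most $2\prod_{i<J}p_i\le Kx/v$ and error at most $3200v$. The total is $O(Kx)=O(\Psi_J(v))$.

For the second claim, put $\hat w^1$ in slot $J$ and fill the other slots independently in one of two ways.

- Use sampled runs of length $\lfloor\ln J/(4x)\rfloor$, tested as above.
- Use tilted runs with $\theta=\frac12\ln J$, accepted with probability $r_{\mathcal U}/(2e^\theta R)$. This is at most $1$ by Lemma 2, and an accepted transcript has law $P_{\mathcal D\setminus\mathcal U}$.

Either way, each slot is accepted with a fixed probability of at least $1/(2\sqrt J)$. Slot $J$ is reached with probability at most $e^{-\sqrt J/4}\le x^3$. Lemma 1 and (2) give the two bounds. □

**Remark.** Successive requests are handled by applying the rule to their union, up to $m$ samples in total. Each released model has the exact law if the requests are independent of the scheme's randomness. To allow one batch that depends on the deployed model, deploy an independent run of $\mathscr A$. The unselected models and the meta-data still depend on the deleted samples, so they must be erased if the server's state is also required to forget.

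## V. Lower Bounds

In this section the selection rule may inspect all of $\mathcal D$. Except in Corollary 1, $\mathcal W$ is the unit ball and $f(w,z)=\|w-z\|^2/2$ with $\|z\|\le1$. Thus $\tau=1$, $G=2$, and $w^*$ is the mean. We fix a scheme and any $\varepsilon>0$ such that
$$\mathbb E\|\mathscr A(\mathcal D\setminus\mathcal U)-w^*(\mathcal D\setminus\mathcal U)\|^2\le\varepsilon^2\quad\text{for all }\mathcal D,\mathcal U.$$
It suffices to bound $\varepsilon^2$ from below.

### A. Low Dimension

We insert the deleted samples one at a time and show that each insertion multiplies the number of models needed.

**Theorem 4.** *Let $J\ge2$ and $\Lambda=\ln(2J)$. Let $k,B$ be positive integers with*
$$kB\le d,\qquad B2^k\le\frac{\Lambda}{2x},\qquad mk\ge8\Lambda,\qquad k\sqrt B\ge32\Lambda .$$
*Then $E_J\ge c\,x^2k^2B/\Lambda^2$.*

*Proof.* Split $kB$ coordinates into $B$ blocks of size $k$. A *type* $i=(b,s)$ consists of a block $b$ and signs $s\in\{\pm1\}^b$. Its sample $z^{(i)}$ equals $s/\sqrt k$ on $b$ and vanishes elsewhere. There are $N=B2^k$ types. Put $n_0=n-m$ and $r=\sqrt2\,\varepsilon$.

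A vector $\mathbf c\in\mathbf Z_{\ge0}^N$ of type counts defines a random dataset, by placing its $|\mathbf c|$ samples at uniformly random distinct indices in $[n]$. For $|\mathbf c|=n_0$, let $\nu_{\mathbf c}$ be the law of $\mathscr A$ on this dataset. For $|\mathbf c|=n$, let $\bar\nu_{\mathbf c}$ be the sum of the laws of the $J$ stored models. Deleting uniformly chosen copies of each type and using exactness gives
$$\nu_{\mathbf c'}\le\bar\nu_{\mathbf c}\quad\text{whenever }\mathbf c'\le\mathbf c. \tag{5}$$

Take densities with respect to the sum of all these measures. For a model $a$, put $v(\mathbf c,a)=n_0^{-1}\sum_i\mathbf c_iz^{(i)}-a$. If $|\mathbf c|=n_0$, let $F_{\mathbf c}(a)$ be the density of $\nu_{\mathbf c}$ times $\mathbf 1\{\|v(\mathbf c,a)\|\le r\}$. If $n_0<|\mathbf c|\le n$, let
$$F_{\mathbf c}=\max\{F_{\mathbf c'}:\mathbf c'\le\mathbf c,\ |\mathbf c'|=n_0\}.$$
Let $M_j$ be the average of $\int F_{\mathbf c}$ over all $\mathbf c$ with $|\mathbf c|=j$. Markov's inequality gives $M_{n_0}\ge1/2$, and (5) gives $M_n\le J$. Moreover, $F_{\mathbf c}(a)>0$ implies $\|v(\mathbf c,a)\|\le\rho:=r+m/n_0$.

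Set $t=1/(n_0\sqrt k)$ and $A=t+2\rho/\sqrt{kB}$. Let $h(u)$ be $\frac12+\frac u{2A}$ clipped to $[0,1]$, and define
$$\omega_{(b,s)}(v)=\frac1B\prod_{l\in b}h(s_lv_l).$$
These weights sum to $1$, because $h(u)+h(-u)=1$. For $|\mathbf c|>n_0$, monotonicity of $F$ gives
$$F_{\mathbf c}(a)\ge\sum_{i:\,\mathbf c_i\ge1}\omega_i(v(\mathbf c,a))\,F_{\mathbf c-\mathbf e_i}(a).$$
Summing over $|\mathbf c|=j+1$ and reindexing, we obtain
$$\sum_{|\mathbf c|=j+1}F_{\mathbf c}(a)\ge\sum_{|\mathbf c|=j}F_{\mathbf c}(a)\,\Gamma(v(\mathbf c,a)), \tag{6}$$
where
$$\Gamma(v)=\sum_i\omega_i\Big(v+\frac{z^{(i)}}{n_0}\Big)=\frac1B\sum_b\prod_{l\in b}\big[h(t+v_l)+h(t-v_l)\big].$$

Every bracket is at least $1$, and it equals $1+t/A$ if $|v_l|\le2\rho/\sqrt{kB}$. When $\|v\|\le\rho$, this holds for at least three quarters of the $kB$ coordinates. The inequality of arithmetic and geometric means and $t\le A$ then give
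$$\Gamma(v)\ge(1+t/A)^{3k/4}\ge e^{kt/(2A)} .$$

From size $j$ to size $j+1$, the number of count vectors grows by the factor $(j+N)/(j+1)\le e^{N/n_0}$. Integrating (6) thus yields $M_{j+1}\ge e^{kt/(2A)-N/n_0}M_j$. After $m$ steps,
$$\frac{mk}{2+4\rho n_0/\sqrt B}=\frac{mkt}{2A}\le\ln(2J)+\frac{mN}{n_0}\le2\Lambda .$$
Since $mk\ge8\Lambda$, we get $\rho\ge(m/n_0)\,k\sqrt B/(16\Lambda)$. Since $k\sqrt B\ge32\Lambda$, it follows that $r=\rho-m/n_0\ge xk\sqrt B/(32\Lambda)$. □

### B. High Dimension

An accurate model is correlated with many samples, and it can rarely be selected once one of them is deleted. A random request can therefore disable several models at once.

**Theorem 5.** *Let $2\le J\le m$, $b=\lfloor m/J\rfloor$ and $N=\lceil n/b\rceil$. If $d\ge\max\{N,C\}$, then*
$$E_J\ge\frac{c\,H^{2^{1-J}}-C}{N},\qquad H=10^{-4}\min\Big\{N,\frac d{JN}\Big\}.$$

*Proof.* Draw $\mu$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $\mu$, draw $\zeta_1,\dots,\zeta_N\in\{\pm d^{-1/2}\}^d$ with mean $\mu$ and all coordinates independent. Split $[n]$ into $N$ nonempty groups of size at most $b$, and let every sample in group $i$ equal $\zeta_i$. The request is the union of groups $I_1,\dots,I_J$, which are uniform and independent of each other, of $\mu$, of the data and of the preparation. It has at most $m$ samples.

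For a model $a$, define its scaled error, its scores and its penalty by
$$e(a)=1+N\|a-\mu\|^2,\qquad s_i(a)=4N\langle a-\mu,\zeta_i-\mu\rangle,$$
$$Y(a)=e(a)+\frac{H^3}{e(a)^2}\max_{j\le J}s_{I_j}(a)^6 .$$
Since $e+t^3/e^2\ge t$ for all $e>0$ and $t\ge0$,
$$Y(a)\ge H\max_js_{I_j}(a)^2. \tag{7}$$
Let $\hat a$ be the selected model. We bound $\mathbb EY(\hat a)$ from both sides.

*(i) Exactness makes the penalty small.* The remaining mean is a weighted average of the $\zeta_i$, with weights at most $2b/n\le4/N$. Its mean squared distance from $\mu$ is at most $4/N$. Hence $\mathbb Ee(\hat a)\le9+2N\varepsilon^2$.

Given $\mu$ and the request, exactness makes $\hat a$ independent of the deleted $\zeta_i$. Condition also on $\hat a$. By Hoeffding's inequality, each $s_{I_j}(\hat a)$ is sub-Gaussian with variance proxy $16Ne(\hat a)/d$. Its sixth moment is therefore at most $96(16Ne(\hat a)/d)^3$. Since $96J(16NH/d)^3\le1$,
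$$\mathbb EY(\hat a)\le2\,\mathbb Ee(\hat a)\le18+4N\varepsilon^2. \tag{8}$$

*(ii) Every accurate stored model has many large scores.* Let $\bar\zeta$ be the average of the $\zeta_i$. Each of the following events has probability at least $0.9$.

1. $0.6\le N\|\bar\zeta-\mu\|^2\le1$. This quantity averages $d$ independent terms with mean $2/3$ and bounded variance, so Chebyshev's inequality applies.
2. The matrix with rows $\zeta_i-\mu$ has operator norm at most an absolute constant $C_0\ge1$. We apply, given $\mu$, the following consequence of [22, Theorem 4.4.5]: an $N\times d$ matrix with independent centered entries bounded by $\beta$ has norm at most $C\beta(\sqrt N+\sqrt d)$ with probability at least $0.9$.
3. For every stored model $a_j$,
$$N|\langle a_j-\bar\zeta,\bar\zeta-\mu\rangle|\le\big(2+\sqrt{10JN/d}\big)\|a_j-\bar\zeta\|.$$
To see this, condition on the data and the stored models. The coordinates of $\mu$ are then independent rescaled Beta variables, with mean vector $N\bar\zeta/(N+2)$ and variances at most $1/(dN)$. So $N\langle a_j-\bar\zeta,\bar\zeta-\mu\rangle$ has mean of absolute value at most $2\|a_j-\bar\zeta\|$ and variance at most $N\|a_j-\bar\zeta\|^2/d$. Apply Chebyshev's inequality and a union bound.

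Suppose that all three events hold, and let $a$ be a stored model with $e(a)\le H$. Then $\|a-\bar\zeta\|^2\le2H/N$, so the bound in event 3 is at most $0.1$. Put $\kappa=1/(16C_0^2)$. For a uniform group $I$,
$$\mathbb E_Is_I(a)=4N\|\bar\zeta-\mu\|^2+4N\langle a-\bar\zeta,\bar\zeta-\mu\rangle\ge2,\qquad\mathbb E_Is_I(a)^2\le\frac{e(a)}\kappa. \tag{9}$$
Thus $\mathbb E_I[s_I\mathbf 1\{s_I\ge1\}]\ge1$, and the Cauchy–Schwarz inequality gives
$$\Pr\nolimits_I\big(s_I(a)\ge1\big)\ge\kappa/e(a). \tag{10}$$

*(iii) Every selection rule incurs a large penalty.* Condition on $\mu$, the data and the stored models, and assume that the three events hold. Order the models so that $e_j=e(a_j)$ is nondecreasing. Write the conditional mean of $Y(\hat a)$ as $\kappa K$, so that $K\ge1$. We claim that $K^{2^{J-1}}\ge H$. Suppose not.

We first show by induction that
$$e_j\le\kappa K^{2^{j-1}}<H\qquad(1\le j\le J). \tag{11}$$
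Let $\mathcal G_j$ be the event that $s_{I_i}(a_i)\ge1$ for all $i<j$. By independence, (10) and the induction hypothesis,
$$\Pr(\mathcal G_j)\ge\prod_{i<j}\frac\kappa{e_i}\ge K^{1-2^{j-1}}.$$
On $\mathcal G_j$, the first $j-1$ models have penalty at least $H$ by (7), and the others have penalty at least $e_j$. Hence $\kappa K\ge K^{1-2^{j-1}}\min\{e_j,H\}$, which proves (11).

It remains to use the last group $I_J$. By (11), $e_i^2<H$ for $i<J$. On $\mathcal G_J$, each of these models therefore has penalty at least $H^3/e_i^2\ge H^2$. The last model has penalty at least $Hs^2$, where $s=s_{I_J}(a_J)$ is independent of $\mathcal G_J$. So $Y(\hat a)\ge H\min\{s^2,H\}$ on $\mathcal G_J$.

Put $M=H/\kappa$. Every real $s$ satisfies both $s\le\frac14+s^2$ and $s\le M+s^2/(4M)$, so
$$s\le\tfrac14+\min\{s^2,M\}+\frac{s^2}{4M}.$$
Taking expectations and using (9) gives $\mathbb E\min\{s^2,M\}\ge1$, and hence $\mathbb E\min\{s^2,H\}\ge\kappa$. It follows that $\kappa K\ge K^{1-2^{J-1}}H\kappa$, which contradicts our supposition.

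The three events hold together with probability at least $1/2$. Thus $\mathbb EY(\hat a)\ge\kappa H^{2^{1-J}}/2$, and comparison with (8) proves the theorem. □

*Proof of Theorem 1.* If $J=1$, the stored model has the law of both $\mathscr A(\mathcal D)$ and $\mathscr A(\mathcal D\setminus\{z\})$. Replacing samples one at a time shows that this law does not depend on $\mathcal D$. The two datasets with all samples equal to $\mathbf e_1$, or all equal to $-\mathbf e_1$, then force $\varepsilon^2\ge1$. So $E_1\ge1/4$, and the initial point gives $E_1\le4$.

For $J\ge2$, the upper bound is Theorem 3. Let $v=\min\{1,dx^2\}$. In Theorem 5 we have $J/x\le N\le3J/x$, so $H$ equals $v/x$ up to factors depending only on $J$. If $v/x$ exceeds a large constant depending on $J$, Theorem 5 gives $E_J\ge c_J\Psi_J(v)$. Otherwise $\Psi_J(v)=O_J(\min\{dx^2,x\})$, and we apply Theorem 4 with $k=1$ and $B=\min\{d,\lfloor\Lambda/(4x)\rfloor\}$.

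For the last claim, apply Theorem 4 with $k=\lfloor0.01\log_2(1/x)\rfloor-1$ and $B=\lfloor d/k\rfloor$. Then $B2^k\le1/(2x)$ and $k^2B\ge c\,d\ell$. □

Theorems 3 and 4 also describe growing $J$. About $\log_2\ln(1/x)$ models give error $O(x)$ in every dimension. Beyond that point, and while Theorem 4 applies, more models gain only logarithmic factors.

### C. Other Ways of Avoiding Retraining

A server could also compute a new model from stored gradients. In a *replay scheme*, $\mathscr A$ accesses the losses only through values and gradients at points of its choice, and preparation queries at most $J$ distinct points. For each request there must be a coupling under which every point queried by $\mathscr A(\mathcal D\setminus\mathcal U)$ is among them. The output is unrestricted.

**Corollary 1.** *The bound of Theorem 4 holds for replay schemes, in the worst case over losses that are $\frac12$-strongly convex and $\frac32$-smooth, with $G=4$.*

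*Proof.* Let $\mathcal W$ be the ball of radius $2$ and put $r=200\varepsilon$. We may assume $r\le1$, since the claimed bound is at most a small constant. Fix a remaining dataset with quadratic losses and mean $w^*$. Add $r^2\psi((w-w^*)/r)$ to every loss, where
$$\psi(u)=u_1(1-\|u\|^2)_+^3/36.$$
We have $\|\nabla^2\psi\|\le1/2$ and $\|\nabla\psi(0)\|=1/36$. So the new losses are in the class, and the minimizer moves by at least $r/54$.

The two instances agree outside the ball of radius $r$ around $w^*$. If $\mathscr A$ avoided this ball with probability at least $1/2$, its outputs on the two instances would coincide on that event. This would give $2\varepsilon^2\ge(r/54)^2/4$, which is false.

Now repeat the proof of Theorem 4 with this $r$. Let $\nu_{\mathbf c}$ be the sub-probability law of the first query in the ball, and let $\bar\nu_{\mathbf c}$ be the expected counting measure of the stored points. Then (5), $M_{n_0}\ge1/2$ and $M_n\le J$ hold as before. □

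Finally, the test of Exact-Fun checks that the stored run coincides with the retrained run bit for bit. With two models, this is strictly more costly than equality of laws.

**Proposition 1.** *Let $d,m\ge2$. Suppose that for every random seed and every $\mathcal D$, the outputs $\mathscr A(\mathcal D\setminus\mathcal U)$ with $|\mathcal U|\le m$ take at most two values. Then the error is at least $cx$.*

*Proof.* Let $b=\lfloor m/2\rfloor$ and $N=\lfloor n/(2b)\rfloor\ge2$. Take two rows of $N$ disjoint groups of $b$ indices. For $0\le i,j\le N$, let $\mathcal D_{ij}$ hold $\mathbf e_1$ in the first $i$ groups of row one, $\mathbf e_2$ in the first $j$ groups of row two, and zero elsewhere.

The four datasets at the corners of $[i-1,i]\times[j-1,j]$ coincide after deleting group $i$ of row one and group $j$ of row two. Fix a seed, and color this closed square by the output on the common dataset. Every point of $[0,N]^2$ then has at most two colors.

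Lebesgue's covering theorem [10] states that if finitely many closed sets cover a square with multiplicity at most two, then one of them meets two opposite sides. Apply it to the connected components of the color classes. One output must occur in all $N$ columns or in all $N$ rows. The corresponding means have one coordinate running through $(i-1)b/(n-2b)$ for $1\le i\le N$. Their squared errors therefore sum to at least
$$(b/n)^2N(N^2-1)/12\ge cN.$$
Averaging over the $N^2$ squares and the seed gives error at least $c/N=\Omega(x)$. □

In fixed dimension, Theorem 2 achieves $O(x^2\ell)$. Passing from the equality test to a randomized test thus improves the two-model error almost quadratically.

## VI. Conclusion & Future Work

The retraining step of exact federated unlearning can be carried out before the request is known. In low dimension one additional model is enough. In high dimension each further model halves the distance of the error exponent from $1$.

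Our results are theoretical, and we have not optimized constants or run experiments. The logarithmic gaps in the second and third rows of Table I remain open. It is also open whether the same rates are possible when the server's entire state must be exact after each of several requests.
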